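# Local sparsity in place of non-collinearity: minimax rates for a partially functional interaction model with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Zhang and Ma estimate the scalar coefficients of a locally sparse functional interaction model at the root-$n$ rate, assuming that the scalar covariates cannot be predicted linearly from the curve. We determine how far local sparsity can replace this assumption. We take Gaussian covariates, a covariance operator with ill-posedness of order $s$, and Hölder coefficient functions of order $r>3/2$. The scalar covariates are smooth, nondegenerate linear functionals of the curve plus noise of size $\sigma\in[0,1]$. At $\sigma=0$, the scalar coefficients and a skew-symmetric part of the interactions are not identified. The main effect–interaction hierarchy and a plurality condition on the null region restore identification. If that region consists of at most $S\ge2$ intervals, the minimax rate for these parameters is

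$$
\min\left\{\frac1{\sigma\sqrt n},\ \frac{\bar S^{\,s+1/2}}{\sqrt{n\log\bar S}}\right\},\qquad \bar S=\min\left\{S,\ (n/\log n)^{1/(2r+2s+1)}\right\}.
$$

The case $S=\infty$ covers arbitrary measurable null sets. The lower bound holds for normal errors and a known design distribution. The upper bound uses quantile regression with independent errors, needs no error moments, and does not require the design distribution to be known.

## 1. Introduction

In a partially functional model, a scalar response depends on a curve $X$ and a vector $z$. Root-$n$ theory for the coefficient $\gamma$ of $z$ usually assumes that $z$ retains some variance after projection on the linear functionals of $X$; see, for example, [2]. A separate literature studies locally sparse coefficient functions, which vanish on part of the domain [3, 4, 5]. There, sparsity mainly serves interpretation.

Liang, Zhang and Ma [1] combine these features with interactions between $z$ and $X$. They require the interactions to vanish wherever the main effect does. Their Theorem 1 gives a root-$n$ quantile estimator of $\gamma$, and their Condition 3 contains the non-collinearity assumption. Their application is a reason to examine that assumption. The curve is a near-infrared spectrum of meat, and $z$ consists of moisture and protein, which are the kind of quantities such spectra are recorded to predict.

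Collinearity causes a second problem in this model. Two interactions can cancel each other exactly, so even the interaction functions are not identified. We ask whether the sparsity structure of [1] resolves both problems, and at what rate.

For Gaussian covariates, and under the conditions of Section 2.4, we obtain three results. First, we describe all unidentified directions and give a condition on the null region that removes them. Second, we prove a lower bound for every estimator in terms of $n$, the degree of collinearity and the number of null intervals. Third, we attain this bound, including its logarithmic factor. In particular, root-$n$ estimation survives exact collinearity if and only if the number of null intervals is bounded. We know of no earlier rates for parameters of a functional regression that are identified only through local sparsity. Kneip, Liebl and Otto [6] study a related identification problem, and solve it through a condition on the predictor.

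Several ideas come from other settings. Majority and plurality rules were developed for invalid instruments [7, 8]. The closest rate results concern the common mean of a majority of $N$ independent normal observations [9, 10]; see [11] for one-sided contamination. With a fixed contaminated fraction below one half, Kotekal and Gao [10] obtain the rate $(\log N)^{-1/2}$. This explains our logarithm when $S$ is moderate. Moment matching and unbiased estimation of approximating polynomials come from [12, 13, 14].

Those results do not give the rate for arbitrary null sets. Applying them at one resolution, and balancing against the smoothing bias, leads to $(n\log n)^{-r/(2r+2s+1)}$. We show that the minimax rate is smaller by the factor $(\log n)^{(2s+1)/(2r+2s+1)}$. The improvement comes from using many resolutions at once, with polynomial degrees that decrease as the resolution becomes finer.

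Section 2 presents the model, the estimators and the theorems. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1. Data and model settings

Write $\langle f,h\rangle=\int_0^1fh$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix, and the Lebesgue measure of a set. For $\boldsymbol\beta=(\beta_0,\dots,\beta_q)$ and $\vartheta=(\boldsymbol\beta,\gamma)$, let

$$
g_\vartheta(X,z)=\langle X,\beta_0\rangle+\sum_{k=1}^qz_k\langle X,\beta_k\rangle+z^\top\gamma .
$$

We observe $n$ independent copies of $(X,z,y)$, where $q$ is fixed and

$$
y=g_{\vartheta^*}(X,z)+\epsilon,\qquad z_k=\langle X,a_k\rangle+\sigma u_k. \tag{1}
$$

Here $X$ is a centered Gaussian element of $L^2[0,1]$, $u\sim N(0,I_q)$, and $\epsilon$ has $\tau$th quantile zero. These three variables are independent. The first equation is the model of [1]. In the second, $a=(a_1,\dots,a_q)^\top$ is unknown and $\sigma\in[0,1]$ may depend on $n$. The quantity $\sigma^2$ is the population counterpart of the constant $C_6$ in Condition 3 of [1].

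Suppose that $\sigma=0$. For every $v\in\mathbb R^q$ and skew-symmetric matrix $A$, the substitution

$$
\beta_0\mapsto\beta_0-v^\top a,\qquad \beta_k\mapsto\beta_k+(Aa)_k\quad(k\ge1),\qquad \gamma\mapsto\gamma+v \tag{2}
$$

leaves $g_\vartheta$ unchanged, because $z^\top Az=0$. Let $\mathcal K$ be the space of all functions $(v^\top a,Aa)$.

The parameters affected by (2) are $\gamma$ and

$$
\Omega_{kl}=E\{z_l\langle X,\beta_k\rangle-z_k\langle X,\beta_l\rangle\},\qquad 1\le k<l\le q. \tag{3}
$$

We collect them in $\alpha(\vartheta)=(\gamma,\Omega)\in\mathbb R^d$, where $d=q(q+1)/2$, and put $\alpha^*=\alpha(\vartheta^*)$.

### 2.2. Estimation

We first estimate $\boldsymbol\beta^*$ up to the substitution (2). We then choose the substitution that makes all $q+1$ functions vanish together on the largest set.

For dyadic $N$, let $V_N$ be the $N$-dimensional wavelet approximation space on $[0,1]$ of [15], with regularity above $\max(r,s)$. The indices $r$ and $s$ are defined in Section 2.4. Let $P_N$ be the orthogonal projection on $V_N$, applied componentwise. Choose a dyadic $M\asymp n^\mu$ with

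$$
\frac1{2r+2s}<\mu<\frac1{2s+3}. \tag{4}
$$

Set $\mathcal P=V_M^{q+1}\times\mathbb R^q$ and $\mathcal G=\{g_\vartheta:\vartheta\in\mathcal P\}$. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$.

On the first part, let $\tilde g$ minimize the quantile loss over $\mathcal G$, and let $(\cdot,\cdot)_1$ be the empirical inner product. Define $\alpha_1(\vartheta)$ like $\alpha(\vartheta)$, with the first-part average replacing the expectation in (3).

For $g\in\mathcal G$, let $Tg\in V_M^{q+1}$ be the coefficient functions of the $(\cdot,\cdot)_1$-projection of $g$ on $\{g_\vartheta:\vartheta\in\mathcal P,\ \alpha_1(\vartheta)=0\}$. The linear map $\vartheta\mapsto Tg_\vartheta-\boldsymbol\beta$ vanishes when $\alpha_1(\vartheta)=0$. It therefore defines a linear map $\hat H$ by

$$
Tg_\vartheta=\boldsymbol\beta+\hat H\alpha_1(\vartheta). \tag{5}
$$

On the second part, let $\hat f_0$ be the proportion of residuals $y_i-\tilde g(X_i,z_i)$ in $(-n^{-1/4},n^{-1/4}]$, divided by $2n^{-1/4}$.

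For $i$ in the third part, let $k_i\in\mathcal G$ satisfy $(k_i,g)_1=g(X_i,z_i)$ for all $g\in\mathcal G$. Define

$$
\xi_i=\tilde g+\hat f_0^{-1}\big[\tau-I\{y_i\le\tilde g(X_i,z_i)\}\big]k_i,\qquad \Xi_i=T\xi_i,
$$

and denote their averages by $\bar\xi$ and $\bar\Xi$. Lemma 3 shows that these objects are well defined with probability tending to one. When they are not, all estimators are set to zero.

To measure the size of a zero set we use the Fejér kernel

$$
\Phi(x)=\prod_{k=0}^q\left\{\frac{\sin(x_k/2)}{x_k/2}\right\}^2=\int e^{\mathrm iw^\top x}\,\pi(dw),
$$

where $\pi$ is the product of triangular distributions on $[-1,1]$. With a small constant $\delta$ and a large constant $D$, put

$$
\varsigma_N=\frac{N^{s+1/2}}{\sqrt n},\qquad B_N=N^\delta\varsigma_N,\qquad b_N=\frac{D\varsigma_N}{\sqrt{\log N}} .
$$

Here $\varsigma_N$ is the pointwise noise level at resolution $N$. A preliminary criterion is

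$$
\tilde F_N(\alpha)=\int_0^1\Phi\big\{B_N^{-1}P_N(\bar\Xi-\hat H\alpha)(t)\big\}\,dt .
$$

The final bandwidth $b_N$ is of smaller order than the noise level as $N$ grows. As in deconvolution, we therefore estimate each exponential in the representation of $\Phi$ almost without bias.

Let $S_n=(n/\log n)^{1/(2r+2s+1)}$, and let $N_*$ be the largest dyadic integer not exceeding $S_n$. Set $J=0$ if $N<N_*$, and $J=\lceil\log_2\log N\rceil$ if $N=N_*$. Put $Q_0=P_N$ and $Q_l=P_{2^lN}-P_{2^{l-1}N}$ for $l\ge1$. Take disjoint blocks $I_0,\dots,I_J$ of the third part, of sizes $n_l=\lfloor2^{-l-1}n'\rfloor$. For $i\in I_l$, let

$$
Y_{il}(t)=b_N^{-1}w^\top Q_l(\Xi_i-\hat H\alpha)(t).
$$

Let $U_{lk}(t)$ be the average of all products of $Y_{il}(t)$ over $k$ distinct indices $i$, with $U_{l0}=1$. Define

$$
Z_0=\prod_{i\in I_0}\Big(1+\frac{\mathrm iY_{i0}}{n_0}\Big),\qquad Z_l=\sum_{k=0}^{K_l}\frac{\mathrm i^kU_{lk}}{k!}\quad(l\ge1),
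$$

where $K_l=\lceil8x_l\rceil+J$ and $x_l=D^{-1/2}2^{-l}\log N$. The product $Z_0$ is the one used in McLeish's central limit theorem [16]. The final criterion is

$$
\hat F_N(\alpha)=\operatorname{Re}\int\!\!\int_0^1\prod_{l=0}^JZ_l(t)\,dt\,\pi(dw).
$$

### 2.3. Computation

The constants $C_0,K,N_1$ below are large, and $\lambda$ is small. Steps 1 and 2 are run for every dyadic $N\in[N_1,N_*]$.

**Step 1.** Let $\tilde\alpha_N$ maximize $\tilde F_N$ over $|\alpha|\le C_0$.

**Step 2.** Let $\hat\alpha_N$ maximize $\hat F_N$ over the points of $(\lambda b_N/\sqrt d)\mathbb Z^d$ with $|\alpha|\le C_0$ and $|\alpha-\tilde\alpha_N|\le KB_N+b_N$.

**Step 3.** Following Lepski [17], take the smallest $N$ such that $|\hat\alpha_N-\hat\alpha_{N'}|\le2Kb_{N'}$ for all dyadic $N'\in[N,N_*]$. Call the corresponding estimate $\hat\alpha$.

**Step 4.** Set $\hat{\boldsymbol\beta}=P_{N_2}(\bar\Xi-\hat H\hat\alpha)$, with dyadic $N_2\asymp n^{1/(2r+2s+1)}$.

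When $\sigma>0$ we also use the one-step estimator $\check\alpha=\alpha_1(\check\vartheta)$, where $g_{\check\vartheta}=\bar\xi$. This estimator makes no use of sparsity.

### 2.4. Theoretical properties

Write $\langle f,h\rangle_\Gamma=E\langle X,f\rangle\langle X,h\rangle$, with norm $\|\cdot\|_\Gamma$. Let $\|\cdot\|_{C^r}$ be the full Hölder norm and $H^s$ the Sobolev space on $[0,1]$. Put $\|f\|_{-s}=\sup\{\langle f,h\rangle:\|h\|_{H^s}\le1\}$. Fix $r>3/2$, $s>1/2$, $L>0$ and $\kappa\in(0,1)$.

**Condition 1.** The error distribution function satisfies $|F_\epsilon(x)-\tau-f_0x|\le C_1x^2$ for all $x$, where $C_1^{-1}\le f_0\le C_1$.

**Condition 2.** $C_2^{-1}\|f\|_{-s}\le\|f\|_\Gamma\le C_2\|f\|_{-s}$ for all $f\in L^2[0,1]$.

**Condition 3.** $\|a_k\|_{C^r}\le C_3$ for all $k$, and $|\{t:|v^\top a(t)|\le C_3^{-1}\}|\le\kappa/10$ for every unit vector $v$.

**Condition 4.** $|\gamma|\le L$ and $\|\beta_k\|_{C^r}\le L$ for all $k$. The hierarchy holds: every $\beta_k$ vanishes almost everywhere on $\{\beta_0=0\}$. There is a measurable set $\mathcal N\subset\{\beta_0=0\}$ such that

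$$
\big|\{t\notin\mathcal N:|\boldsymbol\beta(t)+h(t)|\le\kappa\}\big|\le|\mathcal N|-\kappa\qquad\text{for all }h\in\mathcal K. \tag{6}
$$

Condition 1 holds if the error density is positive and Lipschitz near zero, as in [1]. It allows Cauchy errors.

Condition 2 is a link condition of the kind used in [18]. It holds with $s=1$ for a stationary Ornstein–Uhlenbeck process. It replaces the assumption in [1] that all eigenvalues of the spline Gram matrix have the same order. Condition 3 holds, for some $C_3$, if the $a_k$ are in $C^r$ and no nontrivial linear combination of them vanishes on a set of positive measure.

Inequality (6) is the plurality condition. It says that no substitution (2) creates a competing near-null set as large as $\mathcal N$. It holds automatically if $|\mathcal N|\ge(1+\kappa)/2$.

For an integer $S\ge2$, let $\Theta(S)$ be the set of parameters satisfying Condition 4 with $\mathcal N$ a union of at most $S$ intervals. Let $\Theta(\infty)$ allow any measurable $\mathcal N$. Define

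$$
\psi_n(S)=\frac{\bar S^{\,s+1/2}}{\sqrt{n\log\bar S}},\qquad \bar S=\min(S,S_n),\qquad R_n(\sigma,S)=\min\Big\{\frac1{\sigma\sqrt n},\ \psi_n(S)\Big\}.
$$

**Proposition 1.** *Assume Conditions 2 and 3, and let $\sigma=0$. Two parameters give the same regression function if and only if they are related by (2). Distinct elements of $\Theta(\infty)$ give distinct regression functions.*

**Theorem 1.** *In model (1), fix the law of $X$ and the functions $a$, subject to Conditions 2 and 3. Let $\epsilon$ be normal with variance one, and fix $p<1$. There is $c>0$ such that, for all large $n$, all $\sigma\in[0,1]$, all $2\le S\le\infty$ and each coordinate $j\le d$,*

$$
\inf_{\hat t}\ \sup_{\vartheta^*\in\Theta(S)}P\big\{|\hat t-\alpha_j^*|\ge cR_n(\sigma,S)\big\}\ge\frac14 .
$$

*The infimum is over all estimators. The bound remains valid if the supremum is restricted to parameters with $|\mathcal N|\ge p$.*

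**Theorem 2.** *Assume model (1) and Conditions 1–3. The tuning constants can be chosen in terms of $q,\tau,r,s,L,\kappa,C_1,C_2,C_3$ so that, uniformly in $\sigma\in[0,1]$, $2\le S\le\infty$ and $\vartheta^*\in\Theta(S)$:*

1. $|\hat\alpha-\alpha^*|=O_p\{\psi_n(S)\}$;
2. $|\check\alpha-\alpha^*|=O_p\{1/(\sigma\sqrt n)\}$ *when* $\sigma>0$;
3. $\|\hat\beta_k-\beta_k^*\|_2=O_p(n^{-r/(2r+2s+1)})$ *for* $k=0,\dots,q$.

Thus $R_n(\sigma,S)$ is the minimax rate for every $\gamma_k$ and every $\Omega_{kl}$. The root-$n$ conclusion of [1] can hold uniformly over $\Theta(S)$ exactly when $\min(1/\sigma,S)$ stays bounded. Under exact collinearity and arbitrary null sets, the rate is

$$
\psi_n(\infty)\asymp\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{r/(2r+2s+1)} .
$$

The estimator $\hat\alpha$ uses neither $S$ nor $\sigma$. These quantities are needed only to choose between $\hat\alpha$ and $\check\alpha$. Part 3 gives the usual rate for a functional slope [18, 19], even when $\sigma=0$.

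## 3. Examples

**Example 1: sparsity alone does not identify $\gamma$.** Let $\sigma=0$ and $p<1/2$. Take a smooth $\chi$ that equals 0 on $[0,p]$ and 1 on $[1-p,1]$, and let all interactions vanish. For small $c$, the pairs

$$
(\beta_0,\gamma_1)=(c\chi a_1,0)\qquad\text{and}\qquad(\beta_0,\gamma_1)=(c(\chi-1)a_1,c)
$$

give the same distribution. Each has a null interval of length $p$. Hence (6) cannot be replaced by $|\mathcal N|\ge p$.

**Example 2: the hierarchy identifies $\gamma$.** Let $q=1$, $a_1\equiv1$ and $\sigma=0$. Take $\beta_0=\beta_1=c\chi$ with $c$ small, where the smooth function $\chi$ equals 0 on $[0,0.4]$ and 1 on $[0.5,1]$. Condition 4 holds for $\kappa<\min(c,0.3)$, so $\hat\alpha$ estimates $\gamma$ at the root-$n$ rate. The parameter $(\beta_0-c,\beta_1,\gamma+c)$ gives the same distribution, and its main effect has a longer null interval. It is excluded because it violates the hierarchy.

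**Example 3: numerical exponents.** For an Ornstein–Uhlenbeck curve and $r=2$, the rate under exact collinearity is $S^{3/2}/\sqrt{n\log S}$ up to $S=(n/\log n)^{1/7}$. Beyond that point it is $n^{-2/7}(\log n)^{-5/7}$.

## 4. Discussion

Under our conditions, the sparsity structure of [1] can replace non-collinearity entirely. The cost for the scalar coefficients is determined, up to constants, by the number of null intervals.

Our covariates are Gaussian, as in the simulations of [1], whereas the theory in [1] assumes bounded covariates. The errors are independent of the covariates, and $r$ and $s$ are known. The estimator is designed to establish attainability. Its constants have not been calibrated, $\hat{\boldsymbol\beta}$ is not itself exactly sparse, and we report no numerical study. We do not treat confidence intervals.

## References

1. W. Liang, Q. Zhang, S. Ma, Locally sparse quantile estimation for a partially functional interaction model, arXiv:2301.03705 (2023).
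2. H. Shin, Partial functional linear regression, J. Statist. Plann. Inference 139 (2009).
3. G. M. James, J. Wang, J. Zhu, Functional linear regression that's interpretable, Ann. Statist. 37 (2009).
4. Z. Lin, J. Cao, L. Wang, H. Wang, Locally sparse estimator for functional linear regression models, J. Comput. Graph. Statist. 26 (2017).
5. B. Hu, J. Cao, Locally sparse estimation for simultaneous functional quantile regression, arXiv:2602.01691 (2026).
6. A. Kneip, D. Liebl, S. Otto, Combining concurrent and historical functional linear regression, arXiv:2608.19874 (2026).
7. H. Kang, A. Zhang, T. T. Cai, D. S. Small, Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization, J. Amer. Statist. Assoc. 111 (2016).
8. Z. Guo, H. Kang, T. T. Cai, D. S. Small, Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting, J. R. Stat. Soc. B 80 (2018).
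9. T. T. Cai, J. Jin, Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing, Ann. Statist. 38 (2010).
10. S. Kotekal, C. Gao, Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350 (2024).
11. A. Carpentier, S. Delattre, E. Roquain, N. Verzelen, Estimating minimum effect with outlier selection, Ann. Statist. 49 (2021).
12. O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).
13. T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).
14. Y. Han, J. Jiao, R. Mukherjee, On estimation of $L_r$-norms in Gaussian white noise models, Probab. Theory Related Fields 177 (2020).
15. A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms, Appl. Comput. Harmon. Anal. 1 (1993).
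16. D. L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974).
17. O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990).
18. H. Cardot, J. Johannes, Thresholding projection estimators in functional linear models, J. Multivariate Anal. 101 (2010).
19. P. Hall, J. L. Horowitz, Methodology and convergence rates for functional linear regression, Ann. Statist. 35 (2007).
20. R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
21. S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
22. M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

## Appendix

### I. Lemma 1 and proof of Proposition 1

The positive constants $C$ and $c$ may change from line to line. For functions of $(X,z)$, write $(\cdot,\cdot)$ and $\|\cdot\|$ for the population $L^2$ inner product and norm.

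We use the following standard properties of the nested spaces $V_N$ [15, 20].

- $\|P_Nf\|_\infty\le C\|f\|_\infty$, and $P_Nf(t)$ depends only on the values of $f$ within distance $C/N$ of $t$.
- $\|f-P_Nf\|_\infty\le CN^{-r}\|f\|_{C^r}$ and $\|f-P_Nf\|_2\le CN^{-s}\|f\|_{H^s}$.
- For $f\in V_N$, $\|f\|_\infty\le CN^{1/2}\|f\|_2$ and $\|f\|_{H^s}\le CN^s\|f\|_2$.

By duality and Condition 2, these imply

$$
N^{-1/2}\|P_Nf\|_\infty+\|P_Nf\|_2\le CN^s\|f\|_\Gamma,\qquad \|f-P_Nf\|_\Gamma\le CN^{-r-s}\|f\|_{C^r}. \tag{A.1}
$$

Each $g_\vartheta$ is a Gaussian polynomial of degree at most two, so $Eg_\vartheta^4\le81\|g_\vartheta\|^4$ by hypercontractivity [21]. Hence the empirical Gram matrix $\hat G$ of $k$ orthonormal functions of this form, computed from at least $n'$ observations, satisfies

$$
E|\hat G-I|^2\le Ck^2/n. \tag{A.2}
$$

Let $\Sigma=(\langle a_k,a_l\rangle_\Gamma)_{k,l}$. For unit $v$, Condition 3 gives $\|v^\top a\|_2\ge c$, and hence $\|P_Nv^\top a\|_2\ge c/2$ for a fixed large $N$. By (A.1), $\lambda_{\min}(\Sigma)\ge c$. Consequently $A\mapsto A\Sigma+\Sigma A$ has a bounded inverse on the skew-symmetric matrices.

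Regard $\Omega$ as a skew-symmetric matrix. Given $\alpha=(v,\Omega)$, solve $A\Sigma+\Sigma A=\Omega$ and set

$$
H\alpha=(v^\top a,-Aa),\qquad \vartheta_\alpha=(-H\alpha,v).
$$

The range of $H$ is $\mathcal K$. With $\zeta=(\langle X,a_k\rangle)_{k\le q}$, direct calculation gives

$$
\alpha(\vartheta_\alpha)=\alpha,\qquad g_{\vartheta_\alpha}=\sigma u^\top(v+A\zeta). \tag{A.3}
$$

Applying Condition 3 to the longest among $v$ and the rows of $A$ gives $c_1>0$ such that

$$
|\{t:|H\alpha(t)|\le c_1|\alpha|\}|\le\kappa/10\qquad(\alpha\ne0). \tag{A.4}
$$

**Lemma 1.** *Uniformly in $\sigma\in[0,1]$:*

1. $\|g_\vartheta\|\le C(\|\boldsymbol\beta\|_\Gamma+|\gamma|)$;
2. $\|\boldsymbol\beta\|_\Gamma\le C(\|g_\vartheta\|+|\alpha(\vartheta)|)$;
3. $\sigma\big(|\gamma|+\sum_{k\ge1}\|\beta_k\|_\Gamma\big)\le C\|g_\vartheta\|$.

*Proof.* The four terms in

$$
g_\vartheta=\langle X,\beta_0+\gamma^\top a\rangle+\sigma u^\top\gamma+\sum_{k\ge1}\zeta_k\langle X,\beta_k\rangle+\sigma\sum_{k\ge1}u_k\langle X,\beta_k\rangle
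$$

are orthogonal. This gives parts 1 and 3.

Let $\Lambda_{kl}=\langle\beta_k,a_l\rangle_\Gamma$, so that $\Omega=\Lambda-\Lambda^\top$. By the Gaussian fourth-moment formula, the third term has squared norm

$$
(\operatorname{tr}\Lambda)^2+\sum_{k,l}\Sigma_{kl}\langle\beta_k,\beta_l\rangle_\Gamma+\operatorname{tr}\Lambda^2\ \ge\ c\sum_{k\ge1}\|\beta_k\|_\Gamma^2-\tfrac12|\Lambda-\Lambda^\top|^2 .
$$

This bounds the interactions as required in part 2. The first term then bounds $\beta_0$. ∎

*Proof of Proposition 1.* Suppose $g_\vartheta=0$ and let $\alpha=\alpha(\vartheta)$. By (A.3), both the regression function and the $\alpha$-value of $\vartheta-\vartheta_\alpha$ vanish. Lemma 1(2) gives $\vartheta=\vartheta_\alpha$. The converse follows from (A.3).

Next suppose that two distinct elements of $\Theta(\infty)$, with sets $\mathcal N$ and $\mathcal N'$, have the same regression function. Then $\boldsymbol\beta'=\boldsymbol\beta-H\alpha$ for some $\alpha\ne0$. By the hierarchy and (A.4), $|\mathcal N\cap\mathcal N'|\le\kappa/10$. By the hierarchy and (6), $|\mathcal N'\setminus\mathcal N|\le|\mathcal N|-\kappa$. Hence $|\mathcal N'|<|\mathcal N|$. Exchanging the two parameters gives a contradiction. ∎

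### II. Proof of Theorem 1

We use moment-matching priors, as in [12, 13].

**Lemma 2.** *Let $m\ge1$ be an integer, $0<\nu<1$ and $x=\nu/(4m)$. There are probability measures $\mu_\pm$ on $[-1,1]$ with the same first $m$ moments and with $\mu_\pm(\{\pm x\})\ge1-\nu$.*

*Proof.* For a polynomial $P$ of degree at most $m$, Bernstein's inequality [20] states that $|P'(t)|\le m(1-t^2)^{-1/2}\sup_{[-1,1]}|P|$. Hence $|P(x)-P(-x)|\le\nu\sup_{[-1,1]}|P|$.

By the Hahn–Banach theorem, a signed measure $\varrho=\varrho_+-\varrho_-$ of total variation at most $\nu$ represents the functional $P\mapsto P(x)-P(-x)$. Taking $P=1$ shows that $\varrho_+$ and $\varrho_-$ have equal mass. Normalize the measures $\delta_x+\varrho_-$ and $\delta_{-x}+\varrho_+$. ∎

Fix $\nu>0$ with $1-3\nu\ge\max\{p,(1+\kappa)/2\}$. Put $N=\lfloor\bar S\rfloor$, and suppose first that $N$ exceeds a large constant. Let $\alpha_0$ be the coordinate vector of the parameter to be estimated, and put $h=H\alpha_0$.

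*Cell functions.* Choose a smooth $\chi$, compactly supported in $(\nu/2,1)$, that equals one on a closed interval of length $1-\nu$. Choose smooth $\chi_0,\dots,\chi_{\lceil s\rceil}$, compactly supported in $(0,\nu/2)$, with $\int x^k\chi_l(x)\,dx=I(k=l)$ for $0\le k,l\le\lceil s\rceil$.

For $j\le N$, put $h_j(x)=h\{(j-1+x)/N\}$. Define $\phi_j$ to be zero outside the cell $[(j-1)/N,j/N]$, and inside it by

$$
\phi_j\Big(\frac{j-1+x}{N}\Big)=\chi(x)h_j(x)-\sum_l\chi_l(x)\int_0^1t^l\chi(t)h_j(t)\,dt .
$$

Then $\phi_j=h$ on an interval $\mathcal I_j$ of length $(1-\nu)/N$. Moreover, $\phi_j$ is orthogonal on its cell to polynomials of degree at most $\lceil s\rceil$. Piecewise polynomials of this degree approximate the unit ball of $H^s$ within $CN^{-s}$ in $L^2$ [20]. Therefore

$$
\Big\|\sum_j\omega_j\phi_j\Big\|_\Gamma\le CN^{-s-1/2}|\omega|,\qquad \Big\|\sum_j\omega_j\phi_j\Big\|_{C^r}\le CN^r\max_j|\omega_j|. \tag{A.5}
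$$

*Priors.* Let $\Delta=c_0R_n(\sigma,S)$, where $c_0$ is small. Put $m=\lceil2\log_2N\rceil$ and $W=4m\Delta/\nu$. Since $N\le S_n$,

$$
W\le Cc_0\varsigma_N\sqrt{\log N}\le Cc_0N^{-r}. \tag{A.6}
$$

Under the prior with sign $\pm$, draw the $\omega_j/W$ independently from $\mu_\pm$, and set

$$
\vartheta=\sum_j\omega_j(\phi_j,0)\pm\Delta\vartheta_{\alpha_0}.
$$

Let $\mathcal N$ be the union of the $\mathcal I_j$ for which $\omega_j=\pm\Delta$, with the sign of the prior. All coefficient functions vanish on $\mathcal N$. By Chebyshev's inequality, $|\mathcal N|\ge1-3\nu$ with probability at least $1-1/(\nu N)\ge7/8$. On this event (6) holds. By (A.5) and (A.6), $|\gamma|$ and the Hölder norms are at most $L/2$.

If the target is a coordinate of $\gamma$, the interactions are zero and the hierarchy holds. If the target is an entry of $\Omega$, then $\beta_0=0$. In that case replace $\beta_0$ by a smooth function whose zero set is exactly $\mathcal N$ and whose $C^r$ norm is at most $1/n$. This restores the hierarchy and does not change $\Omega$. Each prior thus gives probability at least $7/8$ to the required class.

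By (A.3) and (A.5), the target equals $\pm\Delta+O(WN^{-s})$. The remainder is at most $\Delta/2$ for large $N$, because $W\le C\Delta\log N$.

*Distance between the mixtures.* Put $g_j=g_{(\phi_j,0)}$. By (A.3) and Pinsker's inequality, replacing $g_\vartheta$ by $\sum_j\omega_jg_j$ changes the data distribution by at most

$$
C\sqrt n(\sigma\Delta+1/n)\le Cc_0+o(1)
$$

in total variation. We may therefore work with this reduced model.

Given the covariates, the reduced model has a sufficient statistic with law $N(\mathbf J\omega,\mathbf J)$, where $\mathbf J_{jk}=\sum_i(g_jg_k)(X_i,z_i)$. By (A.2), (A.5) and Lemma 1(1), we have $\mathbf J\preceq\varsigma^{-2}I$ with probability at least $1-CN^2/n=1-o(1)$, where $\varsigma=c\varsigma_N$.

On this event, the statistic can be generated from $Y\sim N(\omega,\varsigma^2I)$. Indeed, add independent $N(0,\mathbf J-\varsigma^2\mathbf J^2)$ noise to $\mathbf JY$. It is therefore enough to compare the two mixture laws of $Y$.

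The coordinates of $Y$ are independent under each prior. The Hermite expansion of the normal likelihood ratio, moment matching and the Cauchy–Schwarz inequality bound the total variation for one coordinate by

$$
\Big\{\sum_{k>m}\frac{(W/\varsigma)^{2k}}{k!}\Big\}^{1/2}\le2^{-m}\le N^{-2}.
$$

Here we used $k!\ge(k/e)^k$ and $(W/\varsigma)^2\le m/(4e)$, which follows from (A.6) for small $c_0$.

The original mixtures are consequently within $1/N+Cc_0+o(1)\le1/4$ of each other. The sign of any estimator then has average error probability at least $3/8$. Removing the prior mass outside the class leaves probability at least $1/4$ of an error of size at least $\Delta/2$.

*Bounded $N$.* Here $R_n\le Cn^{-1/2}$, and a comparison with $\vartheta=0$ suffices. For $\gamma_k$, change only that coordinate to $cn^{-1/2}$.

For $\Omega_{kl}$, choose a smooth $\phi$ supported in an interval of length at most $\nu$, with $\langle\phi,a_l\rangle_\Gamma\ne0$. Such a function exists because these functions span a dense subspace of $L^2$. Take $\beta_0=\beta_k=cn^{-1/2}\phi$ and all other parameters zero.

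In both cases the two parameters belong to $\Theta(2)$ and have $|\mathcal N|\ge p$. Pinsker's inequality bounds their total variation distance by $1/2$ when $c$ is small. ∎

### III. Proof of Theorem 2

Let $\vartheta^\dagger=(P_M\boldsymbol\beta^*,\gamma^*)$ and $\alpha^\dagger=\alpha_1(\vartheta^\dagger)$. Write $g^\dagger=g_{\vartheta^\dagger}$ and $g^*=g_{\vartheta^*}$. By (4), (A.1) and Chebyshev's inequality,

$$
\|g^\dagger-g^*\|\le CM^{-r-s}\le Cn^{-1/2-c},\qquad |\alpha^\dagger-\alpha^*|=O_p(n^{-1/2}). \tag{A.7}
$$

**Lemma 3.** *For a sufficiently small $\delta\in(0,1/(16d)]$, the following hold with probability tending to one. Moments are conditional on the first two parts of the sample.*

1. *$T$ and $\hat H$ are well defined, $\|Tg\|_\Gamma\le C\|g\|$ on $\mathcal G$, and $|\alpha^\dagger|\le C$.*
2. *$\|\hat H\alpha-H\alpha\|_\infty\le n^{-\delta}|\alpha|$ for all $\alpha$.*
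3. *$\|E\xi_i-g^\dagger\|\le n^{-1/2-\delta}$. Also, $\operatorname{Var}\ell(\xi_i)\le C$ for every linear functional $\ell$ on $\mathcal G$ with $|\ell(g)|\le\|g\|$.*

*Proof.* Put $\eta_n=Mn^{-1/2}\log n$. Since $\mu<1/4$, we have $\eta_n\le n^{-1/4}$ for large $n$. By (A.2), with probability tending to one,

$$
|(g,g')_1-(g,g')|\le\eta_n\|g\|\|g'\|\qquad(g,g'\in\mathcal G). \tag{A.8}
$$

Both $z_l$ and $\langle X,\beta_k\rangle$ belong to $\mathcal G$ when $\vartheta\in\mathcal P$. Hence

$$
|\alpha_1(\vartheta)-\alpha(\vartheta)|\le C\eta_n\sum_{k\ge1}\|\beta_k\|_\Gamma. \tag{A.9}
$$

In particular, $\alpha^\dagger$ is bounded. By Lemma 1(2), $\|\boldsymbol\beta\|_\Gamma\le C\|g_\vartheta\|$ whenever $\alpha_1(\vartheta)=0$. Thus $T$ is well defined and bounded.

Fix $\alpha=(v,\Omega)$ and take $\vartheta=(-P_MH\alpha,v)$. Then $\alpha_1(\vartheta)=\alpha+O(\eta_n|\alpha|)$. So $\alpha_1$ is onto, and $\hat H$ is defined on all of $\mathbb R^d$.

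Put $\vartheta'=(Tg_\vartheta,0)$. By (A.3), the inner product $(g_{\vartheta'},g_{\vartheta_\alpha})$ equals $\sigma^2\sum_{k<l}A_{kl}\Omega_{kl}(\vartheta')$. Since $\alpha_1(\vartheta')=0$, (A.9) bounds it by $C\eta_n|\alpha|\|g_{\vartheta'}\|$. Using (A.1) and (A.8), we obtain

$$
(g_{\vartheta'},g_{\vartheta'})_1=(g_{\vartheta'},g_\vartheta)_1\le C\eta_n|\alpha|\,\|g_{\vartheta'}\| .
$$

It follows that $\|Tg_\vartheta\|_\infty\le CM^{s+1/2}\eta_n|\alpha|$. The factor $M^{s+1/2}\eta_n$ is polynomially small by (4). Identity (5) reads $\hat H\alpha_1(\vartheta)=Tg_\vartheta+P_MH\alpha$, which proves part 2.

We next bound the error of $\tilde g$. By Condition 1 and hypercontractivity, the excess quantile risk of $g\in\mathcal G$ is

$$
E\int_0^{g-g^*}\{F_\epsilon(x)-\tau\}\,dx=\tfrac12f_0\|g-g^*\|^2+O(\|g-g^*\|^3).
$$

Let $\rho=n^{-3/8}$. On the sphere $\|g-g^\dagger\|=\rho$, the risk exceeds that of $g^\dagger$ by at least $c\rho^2$. Symmetrization and contraction [22] bound the expected supremum of the centered empirical risk difference on this sphere by $C\rho\sqrt{M/n}=o(\rho^2)$. By convexity, $\|\tilde g-g^\dagger\|\le\rho$ with probability tending to one.

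Given such a $\tilde g$, Condition 1 shows that $\hat f_0$ has bias $O(n^{-1/4}+n^{1/4}\rho^2)$ and variance $O(n^{-3/4})$. Hence $|\hat f_0-f_0|\le n^{-1/5}$ with probability tending to one.

For $g\in\mathcal G$,

$$
(\xi_i,g)_1=(\tilde g,g)_1+\hat f_0^{-1}\big[\tau-I\{y_i\le\tilde g(X_i,z_i)\}\big]g(X_i,z_i).
$$

Its variance is at most $C\|g\|^2$. By (A.8), this gives the variance assertion. Condition 1 and hypercontractivity also give

$$
(E\xi_i-g^\dagger,g)_1=(\tilde g-g^\dagger,g)_1-\frac{f_0}{\hat f_0}(\tilde g-g^*,g)+O(\rho^2\|g\|).
$$

The absolute value of this expression is at most $C(\eta_n\rho+n^{-1/5}\rho+M^{-r-s}+\rho^2)\|g\|$. This proves part 3. ∎

From now on we condition on the first two parts of the sample, on the event of Lemma 3. Choose $C_0$ so that $|\alpha^\dagger|\le C_0-1$ on that event. By (5),

$$
E\Xi_i=P_M\boldsymbol\beta^*+\hat H\alpha^\dagger+\mathbf e,\qquad \|P_N\mathbf e\|_\infty\le Cn^{-\delta}\varsigma_N . \tag{A.10}
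$$

By (A.1) and Lemma 3, each coordinate of $P_N\bar\Xi(t)$ has variance at most $C\varsigma_N^2$.

**Lemma 4.** *There are constants $\lambda\in(0,1)$ and $K\ge1$ with the following property. Let $0<b\le\lambda$. Suppose that a function $f$ and a linear map $H'$ satisfy*

$$
\|f-\boldsymbol\beta^*\|_\infty\le\lambda,\qquad \|H'v-Hv\|_\infty\le\lambda|v|\quad(v\in\mathbb R^d).
$$

*Suppose also that $|f|\le\lambda b$ on a set $\mathcal N'\subset\mathcal N$ with $|\mathcal N\setminus\mathcal N'|\le\kappa/10$. Then $F(v)=\int_0^1\Phi\{(f+H'v)/b\}\,dt$ satisfies*

$$
F(v)\ge|\mathcal N|-0.2\kappa\quad\text{if }|v|\le\lambda b,\qquad F(v)\le|\mathcal N|-0.7\kappa\quad\text{if }Kb\le|v|\le2C_0 .
$$

*Proof.* The function $\Phi$ is Lipschitz, takes values in $[0,1]$, equals one at zero and tends to zero at infinity. If $|v|\le\lambda b$, its argument has norm at most $C\lambda$ on $\mathcal N'$. This gives the first bound for small $\lambda$.

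For the second bound, remove three sets: $\mathcal N\setminus\mathcal N'$, the exceptional set in (A.4) for $v$, and the set in (6) for $h=Hv$. Their total measure is at most $|\mathcal N|-0.8\kappa$.

At the remaining points of $\mathcal N'$, the argument of $\Phi$ has norm at least $(c_1-\lambda)K-\lambda$. At the remaining points outside $\mathcal N$, it has norm at least $(\kappa-\lambda-2C_0\lambda)/\lambda$. For small $\lambda$ and large $K$, we have $\Phi\le\kappa/10$ at all these points. ∎

The next lemma is the multiresolution step. Fine resolutions have large variance, but smoothness makes their means small. Polynomials of low degree therefore suffice there.

**Lemma 5.** *Let $D$, then $N_1$, and then $n$ be sufficiently large. Let $N\in[N_1,N_*]$ be dyadic, $|\alpha|\le C_0$ and $|\alpha-\alpha^\dagger|\le2KB_N+b_N$. Then*

$$
\Big|E\hat F_N(\alpha)-\int_0^1\Phi\big\{b_N^{-1}P_{2^JN}(E\Xi_i-\hat H\alpha)\big\}\,dt\Big|\le\frac{\kappa}{10},\qquad \operatorname{Var}\hat F_N(\alpha)\le CN^{-3/8}.
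$$

*Proof.* Fix $w\in[-1,1]^{q+1}$. Put $m_l(t)=EY_{il}(t)$ and $\mathcal C_l(t,t')=\operatorname{Cov}\{Y_{il}(t),Y_{il}(t')\}$. Note that $2^JN\le M$ for large $n$.

*Means.* We have $|m_0|\le C/b_N$, so $m_0^2/n_0\le CN^{-2s-1}\log N$. For large $N_1$, this gives

$$
|EZ_0-e^{\mathrm im_0}|=|(1+\mathrm im_0/n_0)^{n_0}-e^{\mathrm im_0}|\le CN^{-2s-1}\log N .
$$

Levels $l\ge1$ occur only when $N=N_*$. In that case $N^{-r}/b_N\le CD^{-1}\log N$. With $v=\alpha^\dagger-\alpha$, (A.10) gives

$$
m_l=b_N^{-1}w^\top Q_l\{\boldsymbol\beta^*+Hv+(\hat H-H)v+\mathbf e\}.
$$

The function $\boldsymbol\beta^*+Hv$ has bounded $C^r$ norm. It contributes at most $CD^{-1}2^{-lr}\log N$. The other two terms are polynomially small in $n$, by Lemma 3(2), (A.10), $N\le n^{1/5}$ and $2^J\le2\log N$.

Hence $|m_l|\le x_l$ for large $D$ and $n$. Taylor's formula now gives

$$
|EZ_l-e^{\mathrm im_l}|\le\frac{x_l^{K_l+1}}{(K_l+1)!}\le2^{-J}.
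$$

The blocks are independent, and $(1+2^{-J})^J\to1$. Multiplying the means and integrating over $t$ and $w$ proves the first assertion.

*Covariance kernels.* By (A.1) and Lemma 3, the operator with kernel $\mathcal C_l$ has norm at most $Cb_N^{-2}(2^lN)^{2s}$. Its rank is at most $2^lN$, which bounds its Hilbert–Schmidt norm. With $v_l=Cb_N^{-2}(2^lN)^{2s+1}$, we obtain

$$
|\mathcal C_l(t,t')|\le v_l,\qquad \iint|\mathcal C_l|\le v_l(2^lN)^{-1/2},\qquad \frac{v_l}{n_l}\le CD^{-2}2^{l(2s+2)}\log N. \tag{A.11}
$$

*Second moments.* The variable $Z_l(t)$ is the U-statistic estimator of $p_l\{m_l(t)\}$, where

$$
p_0(x)=(1+\mathrm ix/n_0)^{n_0},\qquad p_l(x)=\sum_{k\le K_l}\frac{(\mathrm ix)^k}{k!}\quad(l\ge1).
$$

Expanding it in the centered variables $Y_{il}-m_l$ gives its Hoeffding decomposition, and hence

$$
E\,Z_l(t)\overline{Z_l(t')}=\sum_{k\ge0}\frac{p_l^{(k)}\{m_l(t)\}\,\overline{p_l^{(k)}\{m_l(t')\}}}{(k!)^2\binom{n_l}{k}}\,\mathcal C_l(t,t')^k. \tag{A.12}
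$$

For $l=0$, the coefficient of $\mathcal C_0^k$ has modulus at most $d_{0k}=2/(k!\,n_0^k)$. For $l\ge1$, we have $|p_l^{(k)}(m_l)|\le e^{x_l}$ and $K_l\le n_l/2$. The coefficient of $\mathcal C_l^k$ therefore has modulus at most

$$
d_{lk}=\frac{e^{2x_l}(2/n_l)^k}{k!}\,I(k\le K_l).
$$

For $x\ge0$ and $y\ge1$, we have $\sum_{k\le K_l}x^k/k!\le y^{K_l}e^{x/y}$. Apply this at each level $l\ge1$ with $y=2^{l(2s+3)}$. By (A.11),

$$
\begin{aligned}
\log\prod_{l=0}^J\sum_kd_{lk}v_l^k
&\le C+CD^{-2}\log N+C\sum_{l=1}^J(x_l+lK_l)\\
&\le C+CD^{-1/2}\log N+CJ^3 .
\end{aligned}
$$

The constants here do not depend on $D$. Since $J=O(\log\log N)$, the product is at most $CN^{1/8}$ for large $D$.

Now multiply (A.12) over $l$. The term in which every index $k$ is zero is the product of the means. Every other term contains at least one factor $\mathcal C_l(t,t')$. Therefore

$$
\Big|\operatorname{Cov}\Big\{\prod_lZ_l(t),\prod_lZ_l(t')\Big\}\Big|\le CN^{1/8}\sum_{l=0}^J\frac{|\mathcal C_l(t,t')|}{v_l}.
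$$

By (A.11), the double integral of the right side is at most $CN^{-3/8}$. Jensen's inequality for the integral over $w$ completes the proof. ∎

*Proof of Theorem 2(1).* Call $N$ admissible if $N\ge C_4S$ or $N=N_*$, where $C_4$ is large. We first show that every admissible dyadic $N\in[N_1,N_*]$ satisfies

$$
P\{|\hat\alpha_N-\alpha^\dagger|>Kb_N\}\le CN^{-\delta}. \tag{A.13}
$$

We apply Lemma 4 with $f=P_{N'}(\boldsymbol\beta^*+\mathbf e)$, $H'=P_{N'}\hat H$ and $v=\alpha^\dagger-\alpha$. In Step 1, take $(N',b)=(N,B_N)$. In Step 2, take $(N',b)=(2^JN,b_N)$. Both bandwidths tend to zero uniformly in $N$. The two uniform approximation hypotheses hold for large $N_1$ and $n$, and $\|P_{N'}\mathbf e\|_\infty=o(b)$.

It remains to choose $\mathcal N'$. By the hierarchy, $\boldsymbol\beta^*=0$ almost everywhere on $\mathcal N$.

- If $C_4S\le N<N_*$, remove from $\mathcal N$ the points within $C/N$ of the endpoints of its intervals. The removed measure is at most $CS/N\le\kappa/10$. On the rest, $P_N\boldsymbol\beta^*=0$.
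- If $N=N_*$, then $|P_{N'}\boldsymbol\beta^*|\le C(N')^{-r}$ almost everywhere on $\mathcal N$. This is $o(b)$ in both steps, because $N^{-r}/B_N\le CN^{-\delta}\sqrt{\log N}$ and $(2^JN)^{-r}/b_N\le C(\log N)^{1-r}$.

In Step 1, the Lipschitz property of $\Phi$ gives

$$
E\sup_\alpha|\tilde F_N(\alpha)-F(\alpha^\dagger-\alpha)|\le C\varsigma_N/B_N=CN^{-\delta}.
$$

By Lemma 4 and Markov's inequality, $|\tilde\alpha_N-\alpha^\dagger|\le KB_N$ except with probability $CN^{-\delta}$.

On this event, the candidates in Step 2 include a point within $\lambda b_N$ of $\alpha^\dagger$. All candidates lie within $2KB_N+b_N$ of $\alpha^\dagger$. The number of lattice points in that fixed ball is at most

$$
C(N^\delta\sqrt{\log N})^d\le CN^{1/8}.
$$

By Lemma 5, Chebyshev's inequality and a union bound, $|\hat F_N(\alpha)-F(\alpha^\dagger-\alpha)|\le\kappa/5$ at all such points with $|\alpha|\le C_0$, except with probability $CN^{-1/4}$. The gap in Lemma 4 is $\kappa/2$, so (A.13) follows.

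Fix $x\ge1$. Let $N_0$ be the smallest dyadic number in $[N_1,N_*]$ that is at least $xC_4S$, or $N_*$ if there is none. Sum (A.13) over dyadic $N\ge N_0$. With probability at least $1-C\min(x,N_*)^{-\delta}$, we have $|\hat\alpha_N-\alpha^\dagger|\le Kb_N$ for all such $N$.

Since $b_N$ increases with $N$, Step 3 then selects a resolution no larger than $N_0$. Consequently

$$
|\hat\alpha-\alpha^\dagger|\le3Kb_{N_0}\le Cx^{s+1/2}\psi_n(S).
$$

Together with (A.7) and $\psi_n(S)\ge cn^{-1/2}$, this proves part 1.

*Proof of Theorem 2(2).* For $\sigma>0$, Lemma 1 shows that $\vartheta\mapsto g_\vartheta$ is injective. Lemma 1(3) and (A.9) give $|\alpha_1(\vartheta)|\le C\|g_\vartheta\|/\sigma$ on $\mathcal P$. By Lemma 3(3),

$$
E|\check\alpha-\alpha^\dagger|^2\le C/(n\sigma^2).
$$

The claim follows from (A.7).

*Proof of Theorem 2(3).* By (A.10),

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\|P_{N_2}(\bar\Xi-E\Xi_i)\|_2+C\big(N_2^{-r}+\varsigma_{N_2}+|\hat\alpha-\alpha^\dagger|\big).
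$$

The first term is $O_p(\varsigma_{N_2})$. Finally, $\varsigma_{N_2}\asymp N_2^{-r}\asymp n^{-r/(2r+2s+1)}$ and $\psi_n(S)\le\psi_n(\infty)=o(N_2^{-r})$. ∎
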